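\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\tot}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Ask}{\mathrm{Ask}}

\begin{document}

\title{What Pseudo Items Cannot Hide: A Sharp Leakage Law for Federated Recommendation in Regular Rating Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated recommendation systems use pseudo items to conceal which items each user has rated. We determine how much of this information must still reach a server that learns the model. We consider independent, identically distributed users with no private channels between them, and a fixed, analytic, finite-alphabet rating model in which each rated set identifies a subset of the parameter's coordinates. Leakage is the mutual information between the transcript and the rated sets of all users together. Over all interactive protocols, the least leakage at root mean squared error $\varepsilon\to0$ is $(\kappa+o(1))\log(1/\varepsilon)$. Here $\kappa=\sum_j(1-p_j)/p_j$, and $p_j$ is the probability that a user's ratings involve coordinate $j$. A calibrated pseudo-item protocol attains this constant to any prescribed tolerance. It takes at most one locally differentially private bit from each of $n$ users and has mean squared error $O(1/n)$. If $\kappa>0$ and only $R\le\log(1/\varepsilon)$ rounds are allowed, the least leakage is $\Theta(R\varepsilon^{-2/R})$. The sharp lower bound rests on a weighted inequality for conditional expectations that need not commute.
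\end{abstract}

\section{Introduction}

A federated recommendation system (FRS) trains a shared model while ratings stay on the users' devices. The uploads are nevertheless revealing. In federated matrix factorization, the nonzero gradients of a user list the items she rated, and their values can disclose the ratings \cite{chai}. A cheap and popular defence is to add uploads for unrated \emph{pseudo items}, computed from virtual ratings \cite{fedrec,survey}.

Wang, Wang, Leng and Tang \cite{fedrecplus} ask for a pseudo-item method that is effective, has low noise and needs little communication. Their method, FedRec+, chooses pseudo items by feature similarity. Their theorem bounds an optimization error in terms of an assumed noise level. It does not measure what the uploads reveal, and so leaves open how well any method can hide the rated sets.

The obstacle is a circularity. A virtual rating is undetectable when it has the distribution of a real one, but that distribution is what the server is trying to learn. Early pseudo items are therefore imperfect. Once training ends, the server can use its final model to re-examine them. We ask two questions: \emph{(1) How much information about the rated sets must be given up to learn the model? (2) How much communication is needed to give up no more?}

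We answer both for the regular rating models of Assumptions~\ref{as:local} and~\ref{as:id}, with a fixed catalogue and no private channels between users. Let $p_j$ be the probability that a user's ratings involve coordinate $j$ of the parameter, and put
\begin{equation}\label{eq:kappa}
\kappa=\sum_j\frac{1-p_j}{p_j}.
\end{equation}
Our contributions are these.
\begin{itemize}
\item We prove that a protocol with error $\varepsilon$ leaks at least $(\kappa-o(1))\log(1/\varepsilon)$ nats, outside a parameter set of vanishing volume. The bound allows any number of users, rounds and bits, and users may speak repeatedly.
\item We give a one-bit protocol with mean squared error $O(1/n)$ and total leakage at most $(\kappa/2+\gamma)\log n$, for any fixed $\gamma>0$ and large $n$. Thus $\kappa$ is the exact constant, and the leakage of an average user tends to zero.
\item For $\kappa>0$, we show that the optimal leakage with $R\le\log(1/\varepsilon)$ rounds has order $R\varepsilon^{-2/R}$, uniformly in $R$. At mean squared error $O(1/n)$, one round forces linear leakage, and logarithmic leakage needs order $\log n$ rounds.
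\end{itemize}

\subsection{Related Work}

\paragraph{FRS with Pseudo Items}
FedRec \cite{fedrec} fills sampled unrated items with averaged or predicted ratings, and FedRec+ \cite{fedrecplus} refines the choice of items. Both are protocols in our sense. FedRec++ \cite{fedrecpp} cancels the noise through messages between clients, which puts it outside our model. The idea of feeding the current estimate back into the dummy values also appears in the iterative versions of PrivKV \cite{privkv}, where it serves to improve accuracy. Our protocol uses this idea. We know of no earlier work that determines the resulting leakage or bounds it below over all protocols.

\paragraph{Information-Theoretic Privacy}
Mutual information with a private attribute is a standard measure of leakage \cite{calmon}, including for interactive mechanisms \cite{moraffah}. Ioannidis et al.\ \cite{ioannidis} hide an attribute perfectly from a recommender whose item profiles are already known. In these works the model is available to the designer, and \cite{diaz} studies the effect of estimating it from a separate sample. Here it must be learned from the protected messages themselves. Under local differential privacy, interactive lower bounds \cite{duchi} and an efficiency theory \cite{steinberger} are known. That constraint treats the whole record as secret and does not use the data distribution.

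\paragraph{Techniques}
The logarithmic cost of adaptive stochastic approximation is due to Lai and Robbins \cite{lai}, and our upper bound adapts their phenomenon. Geometric batch sizes are familiar from batched bandits \cite{perchet}. Our converse has the form of Rissanen's bound for universal coding \cite{rissanen}. It uses the product structure of transcripts \cite{baryossef} and the conditioning step from the proof of Shearer's lemma \cite{shearer}. The main new ingredients are Lemma~\ref{lem:promo} and Proposition~\ref{prop:exchange}.

\section{System Model and Algorithm}

Section~\ref{sec:setup} defines protocols and their leakage. Sections~\ref{sec:pseudo} and~\ref{sec:agg} describe the client and server sides of Algorithm~\ref{alg}.

\textbf{Notations:} Logarithms are natural and $[D]=\{1,\dots,D\}$. For $J\subseteq[D]$, the vector $\theta_J$ consists of the coordinates of $\theta$ in $J$, and $\theta_{<j}=\theta_{[j-1]}$. We write $I$ for mutual information and $H$ for entropy, which is differential entropy for continuous variables. Positive constants $c,C$ may change between lines. They may depend on the model and on fixed tolerances, but not on $n$, $R$, $\varepsilon$ or, in lower bounds, the protocol.

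\subsection{Problem Setup}\label{sec:setup}

There are $n$ users with independent, identically distributed records $(S_u,X_u)$. The \emph{rated set} $S_u$ lies in a finite family $\mathcal S$ of item sets, with $\Pr(S_u=s)=\pi_s\ge\pi_0>0$. Given $S_u=s$, the local data $X_u$ take finitely many values and have law $P^s_\theta$. The unknown parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^D$ with nonempty interior. The law $\pi$ does not depend on $\theta$.

Each $s$ comes with a set $A_s\subseteq[D]$ of coordinates that govern $P^s_\theta$. For instance, $A_s$ may consist of the coordinates of the item vectors $V_i$, $i\in s$. The \emph{popularity} of coordinate $j$ is
\[
p_j=\Pr(j\in A_{S_u}),
\]
which we assume positive.

An $R$-round \emph{protocol} starts from independent server randomness $T_0$. In round $t$, each user independently draws a message $Z_{u,t}$ from a kernel $q_{u,t}(\cdot\mid S_u,X_u,T_{t-1})$ on a finite set. A silent user sends a constant. The transcript $T_t$ consists of $T_{t-1}$ and these messages, and the server computes $\hat\theta$ from $T=T_R$. Users who keep private randomness between rounds are covered: take $q_{u,t}$ to be the conditional law of the message given the record and the transcript.

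The error and the \emph{leakage} at $\theta$ are
\[
\MSE(\theta)=\E_\theta\|\hat\theta-\theta\|^2,\qquad L(\theta)=I_\theta(S_1,\dots,S_n;T).
\]
Let $L_R^*(\varepsilon)$ be the infimum of $\sup_\theta L(\theta)$ over all $n$ and all $R$-round protocols with $\sup_\theta\MSE(\theta)\le\varepsilon^2$. These protocols may depend on $\pi$. Put $L^*(\varepsilon)=\inf_R L^*_R(\varepsilon)$.

\subsection{Calibrated pseudo items}\label{sec:pseudo}

A \emph{query} is a bounded function $v$ of the record. In the operation $\Ask(v,N)$, each of $N$ fresh users sends a bit $Z\in\{-1,1\}$ with conditional mean $a\,v(S,X)$, where $a>0$ is a small constant. The operation returns the average of the bits divided by $a$.

Let $\vartheta$ be the current estimate, and let $F_s(\vartheta)$ be the Fisher information matrix of $P^s_\vartheta$ in the coordinates $A_s$. The main queries are the coordinates of the preconditioned gradient
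\[
\psi_\vartheta(s,x)=F_s(\vartheta)^{-1}\nabla_{A_s}\log P^s_\vartheta(x),
\]
extended by zero outside $A_s$. A user whose ratings do not involve coordinate $j$ answers $\psi_{\vartheta,j}$ with a fair coin. Since the gradient has mean zero under $P^s_\vartheta$, this is the law of the answer computed from virtual ratings drawn from the current model. Real and pseudo answers thus become indistinguishable as $\vartheta$ approaches $\theta$.

\subsection{Popularity weights for aggregation}\label{sec:agg}

Pseudo answers dilute the signal for coordinate $j$ by the factor $p_j$, so the server divides by an estimate $\hat p_j$. Estimating $p_j$ also leaks information, so we spend very few users on it. A threshold rule protects against a poor estimate by taking a large step whenever the aggregate is unexpectedly large.

\begin{algorithm}[ht]
\caption{Calibrated pseudo items}\label{alg}
\begin{algorithmic}[1]
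\Require $\pi_0$ and constants $\beta,a,K>0$. Put $M_k=(1+\beta)^k$ and $N_k=\lceil M_k\rceil$.
\State \textbf{Stage 0.} For each $j$, set $\hat p_j=\clip_{[\pi_0,1]}\Ask(\mathbf 1\{j\in A_S\},\lceil\log\log n\rceil)$.
\State \textbf{Stage 1.} Set $\hat P_{s,x}=0$ for all $(s,x)$.
\For{$k=1,2,\dots$, up to the first $k$ with $M_k\ge\log^4n$, and all $(s,x)$ in parallel}
\State $\hat P_{s,x}\gets\clip_{[0,1]}\big(\hat P_{s,x}+\Ask(\mathbf 1\{S=s\}(\mathbf 1\{X=x\}-\hat P_{s,x}),N_k)\big)$.
\EndFor
\State Choose $\vartheta\in\Theta$ minimizing $\sum_{s,x}(P^s_\vartheta(x)-\hat P_{s,x})^2$. Fix $B_j=[\vartheta_j-1/\log n,\ \vartheta_j+1/\log n]$.
\State \textbf{Stage 2.}
\For{$k=1,2,\dots$, while at least $DN_k$ fresh users remain}
\State For all $j$ in parallel, obtain $y_j=\Ask(\psi_{\vartheta,j},N_k)$.
\State Set $\lambda_j=\beta/\hat p_j$ if $|y_j|\le K/\sqrt{M_k}$, and $\lambda_j=1/2$ otherwise.
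\State For all $j$, update $\vartheta_j\gets\clip_{B_j}(\vartheta_j+\lambda_jy_j)$.
\EndFor
\State \Return $\hat\theta=\vartheta$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}

We call a rating model \emph{regular} if it satisfies the following two assumptions. Section~\ref{sec:ex} gives examples.

\begin{assumption}[Smooth Local Dependence]\label{as:local}
On a neighbourhood of $\Theta$, each $P^s_\theta(x)$ is a positive real-analytic function of $\theta_{A_s}$ alone.
\end{assumption}

\begin{assumption}[Identifiability]\label{as:id}
The map $\theta\mapsto(P^s_\theta)_{s\in\mathcal S}$ is injective on $\Theta$, and $F_s(\theta)$ is nonsingular for all $s\in\mathcal S$ and $\theta\in\Theta$.
\end{assumption}

\begin{theorem}[Unavoidable leakage]\label{thm:lower}
Under Assumption~\ref{as:local}, for every $\gamma>0$ there are $c,C>0$ such that, for every protocol and every $\varepsilon\in(0,1)$,
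\[
\vol\big\{\theta\in\Theta:\ \MSE(\theta)\le\varepsilon^2,\ \ L(\theta)\le(\kappa-\gamma)\log(1/\varepsilon)\big\}\le C\varepsilon^{c}.
\]
\end{theorem}

\begin{theorem}[One bit suffices]\label{thm:upper}
Under Assumptions~\ref{as:local} and~\ref{as:id}, fix $\gamma,\alpha>0$. There are constants $\beta,a,K$, depending on $\pi$ only through $\mathcal S$ and $\pi_0$, such that for all large $n$ Algorithm~\ref{alg} satisfies
\[
\sup_\theta\MSE(\theta)\le\frac Cn,\qquad \sup_\theta L(\theta)\le\Big(\frac\kappa2+\gamma\Big)\log n .
\]
It uses $O(\log n)$ rounds. Each user sends at most one bit, which is $\alpha$-locally differentially private with respect to her whole record.
\end{theorem}

\begin{corollary}[Leakage law]\label{cor}
Under Assumptions~\ref{as:local} and~\ref{as:id},
\[
\lim_{\varepsilon\to0}\frac{L^*(\varepsilon)}{\log(1/\varepsilon)}=\sum_{j=1}^D\frac{1-p_j}{p_j}.
\]
\end{corollary}

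Indeed, for small $\varepsilon$ the set in Theorem~\ref{thm:lower} cannot be all of $\Theta$, and Theorem~\ref{thm:upper} applies with $n=\lceil C/\varepsilon^2\rceil$.

\begin{theorem}[Leakage with few rounds]\label{thm:rounds}
Under Assumptions~\ref{as:local} and~\ref{as:id}, suppose $\kappa>0$. For all small $\varepsilon$ and all integers $1\le R\le\log(1/\varepsilon)$,
\[
cR\,\varepsilon^{-2/R}\le L_R^*(\varepsilon)\le CR\,\varepsilon^{-2/R}.
\]
\end{theorem}

\begin{remark}[What determines the constant]
Only the marginal popularities enter $\kappa$. Once they are fixed, neither the rating noise nor the dependence between the events $\{j\in A_S\}$ affects the leading term.
\end{remark}

\begin{remark}[The server need not know $\theta$]
Let $\theta$ be uniform on $\Theta$ and suppose $\sup_\theta\MSE(\theta)=O(1/n)$. Then $I(\theta;T)\ge\frac D2\log n-C$ by the Gaussian entropy bound. Quantizing $\theta$ at scale $n^{-1/2}$ shows that the complete records carry at most $\frac D2\log n+C$ nats about $\theta$. Hence $I(S_{1:n};\theta\mid T)\le C$, and
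\[
I(S_{1:n};T)=\E L(\theta)-I(S_{1:n};\theta\mid T)=\E L(\theta)-O(1).
\]
\end{remark}

\emph{Proof Sketch:} We place a prior on a small set of parameters. Lemma~\ref{lem:quad} turns the leakage of each message into a squared distance in a Hilbert space. An interactive server can make the coordinates strongly dependent under its posterior, so they cannot be treated one at a time. Lemma~\ref{lem:promo} overcomes this by averaging over reorderings of the coordinates. After summation over the protocol, each resulting term is a conditional mutual information. This gives Proposition~\ref{prop:exchange} and then Theorem~\ref{thm:lower}. Complete proofs follow.

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $0<\delta\le1/2$ and put $\eta=\delta^3$. Let $\theta$ have a prior concentrated on a set $B\subseteq\Theta$ such that
\begin{equation}\label{eq:small}
P^s_\theta(x)\le e^{\eta}P^s_{\theta'}(x)\quad\text{for all }s,x\text{ and all }\theta,\theta'\in B.
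\end{equation}
Write $\bar L=\E L(\theta)=I(S_{1:n};T\mid\theta)$. Through Proposition~\ref{prop:exchange}, constants depend only on $D$ and $\pi_0$.

Define the likelihood factors
\[
\ell^s_{u,t}(\theta)=\sum_xP^s_\theta(x)\prod_{t'\le t}q_{u,t'}(Z_{u,t'}\mid s,x,T_{t'-1}),\qquad \ell_{u,t}=\sum_s\pi_s\ell^s_{u,t}.
\]
The probability of a transcript given the records is a product over users. So the records are independent given $(\theta,T_t)$, and $S_u$ has posterior $\rho_{u,t}(s\mid\theta)=\pi_s\ell^s_{u,t}(\theta)/\ell_{u,t}(\theta)$. It follows that
\begin{equation}\label{eq:chain}
\bar L=\sum_uI(S_u;T\mid\theta)=\sum_{u,t}I(S_u;Z_{u,t}\mid\theta,T_{t-1}).
\end{equation}
By \eqref{eq:small}, each likelihood factor varies over $B$ by a factor of at most $e^\eta$.

Fix $u$, $t$ and $T_{t-1}$, and let $\mu$ be the posterior of $\theta$. Denote by $Q^s_\theta$, $Q_\theta$ and $Q$ the laws of $Z_{u,t}$ given, in addition, $(S_u=s,\theta)$, $\theta$, and nothing. Thus $Q^s_\theta=\ell^s_{u,t}/\ell^s_{u,t-1}$ and $Q_\theta=\ell_{u,t}/\ell_{u,t-1}$, as functions of the message. In $L^2(\mu\otimes Q)$ define
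\[
f(\theta,z)=\frac{Q_\theta(z)}{Q(z)}\in[e^{-2\eta},e^{2\eta}],\qquad f_s(\theta,z)=\frac{Q^s_\theta(z)}{Q(z)}.
\]
We only use $f_s$ when $\ell^s_{u,t-1}>0$. Let $\Pi_J$ be conditional expectation given $(\theta_J,z)$ in this space. Then $\Pi_\emptyset f=1$ and $\Pi_{A_s}f_s=f_s$.

We separate out the users about whom much has been revealed. Fix $\theta_0\in B$. User $u$ becomes \emph{exposed} at the first round $\sigma_u$ at which $|\log(\rho_{u,t}(s\mid\theta_0)/\pi_s)|>\delta$ for some $s$. Let $\chi(z)$ indicate that $\sigma_u>t$ when $Z_{u,t}=z$. Put
\[
h=\chi(f-1),\qquad \tilde h=(1-\chi)(f-1),\qquad h_s=\chi(f_s-1),
\]
\[
\bar h=\sum_s\pi_sh_s,\qquad \Delta^2=\sum_s\pi_s\|h_s-h\|^2.
\]
For a quantity $Y$ attached to $(u,t,T_{t-1})$, write $\tot Y=\sum_{u,t}\E Y$. We will use Taylor's formula in the form
\begin{equation}\label{eq:phi}
\phi(x,y):=x\log\frac xy-x+y=\frac{(x-y)^2}{2w}\quad\text{for some $w$ between $x$ and $y$}.
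\end{equation}

\begin{lemma}[Quadratic reduction]\label{lem:quad}
We have
\[
\text{(a) }\ \tot\Delta^2\le(2+C\delta)\bar L,\qquad
\text{(b) }\ \|\bar h-h\|\le C\delta\Delta,\qquad
\text{(c) }\ \tot\|\tilde h\|^2\le C\delta\bar L.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:chain},
\[
\bar L=\tot\int\sum_s\rho_{u,t-1}(s\mid\theta)\,\phi(f_s,f)\,d(\mu\otimes Q).
\]
Where $\chi=1$, both $\rho_{u,t-1}(s\mid\theta)/\pi_s$ and $f_s/f=\rho_{u,t}(s\mid\theta)/\rho_{u,t-1}(s\mid\theta)$ equal $e^{O(\delta)}$ on $B$. Dropping the nonnegative terms with $\chi=0$ and applying \eqref{eq:phi} gives (a).

Pointwise, $\sum_s\rho_{u,t-1}(s\mid\theta)(h_s-h)=0$. Therefore
\[
\bar h-h=\sum_s\big(\pi_s-\rho_{u,t-1}(s\mid\theta)\big)(h_s-h).
\]
The coefficients are $O(\delta\pi_s)$ where $\chi=1$, so Cauchy--Schwarz gives (b).

For (c), the process $\KL(\rho_{u,t}(\cdot\mid\theta)\,\|\,\pi)$ is a submartingale with final expectation $I(S_u;T\mid\theta)$. At time $\sigma_u$ some $s$ has $|\log(\rho_{u,t}(s\mid\theta)/\pi_s)|\ge\delta-2\eta\ge\delta/2$. By Pinsker's inequality the process is then at least $c\delta^2$. Optional stopping and \eqref{eq:chain} yield
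\begin{equation}\label{eq:exposed}
\sum_u\Pr(\sigma_u<\infty)\le C\bar L/\delta^2 .
\end{equation}
On $\{\sigma_u\ge t\}$, the bound $|f-1|\le C\eta$ gives $\|\tilde h\|^2\le C\eta^2\Pr(\sigma_u=t\mid T_{t-1})$. On $\{\sigma_u<t\}$, we use $\Pi_\emptyset f=1$ and \eqref{eq:phi} to get
\[
\|\tilde h\|^2\le\|f-f(\theta_0,\cdot)\|^2\le C\int\KL(Q_\theta\|Q_{\theta_0})\,d\mu=C\,\E[\Lambda_t-\Lambda_{t-1}\mid T_{t-1}],
\]
where $\Lambda_t=\log(\ell_{u,t}(\theta)/\ell_{u,t}(\theta_0))\in[-\eta,\eta]$. The sum over $t>\sigma_u$ telescopes. Hence user $u$ contributes at most $C\eta\Pr(\sigma_u<\infty)$ to $\tot\|\tilde h\|^2$. Now (c) follows from \eqref{eq:exposed} and $\eta=\delta^3$.
\end{proof}

The next lemma holds for every law $\mu$, however dependent its coordinates. Let $G_j=\Pi_{[j]}-\Pi_{[j-1]}$. These are mutually orthogonal projections.

\begin{lemma}[Weighted projection inequality]\label{lem:promo}
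Let $0<c_1\le\dots\le c_D$ and $A\subseteq[D]$. For $j\in A$ and $\tau\in(0,1)$ define
\[
J_j(\tau)=\{i<j:\ i\in A\text{ or }c_i\le\tau c_j\},\qquad G_j^{A,\tau}=\Pi_{J_j(\tau)\cup\{j\}}-\Pi_{J_j(\tau)}.
\]
Then every $v\in L^2(\mu\otimes Q)$ satisfies
\[
\Big\|\Pi_A\sum_{j=1}^Dc_jG_jv\Big\|^2\le\sum_{j\in A}c_j^2\int_0^1\|G_j^{A,\tau}v\|^2\,d\tau .
\]
\end{lemma}

\begin{proof}
For $x>0$, the set $E_x=\{i:c_i\le x\}$ is an initial segment of $[D]$. Hence
\[
\sum_jc_jG_j=\int_0^\infty(\mathrm{Id}-\Pi_{E_x})\,dx.
\]
The tower property gives $\Pi_A(\mathrm{Id}-\Pi_{E_x})=\Pi_A(\Pi_{A\cup E_x}-\Pi_{E_x})$. Add the elements of $A\setminus E_x$ to $E_x$ in increasing order. Just before $j$ is added, the current set is $E_x\cup(A\cap[j-1])=J_j(x/c_j)$. Thus
\[
\Pi_{A\cup E_x}-\Pi_{E_x}=\sum_{j\in A:\ c_j>x}G_j^{A,x/c_j}.
\]
Integrating, with $x=\tau c_j$ in the $j$th term, gives the identity
\[
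\Pi_A\sum_jc_jG_j=\Pi_A\int_0^1\sum_{j\in A}c_jG_j^{A,\tau}\,d\tau .
\]
If $j<j'$ both lie in $A$, then $J_j(\tau)\cup\{j\}\subseteq J_{j'}(\tau)$. So for fixed $\tau$ the projections $G_j^{A,\tau}$ are mutually orthogonal. Since $\Pi_A$ is a contraction, Jensen's inequality completes the proof.
\end{proof}

We can now show that, for a product prior on a small set, each nat learned about coordinate $j$ costs almost $(1-p_j)/p_j$ nats of leakage.

\begin{proposition}[Exchange rate]\label{prop:exchange}
Order the coordinates so that $p_1\ge\dots\ge p_D$. Put $I_j=I(\theta_j;T\mid\theta_{<j})$ and $\Gamma=\max_jI(\theta_j;\theta_{<j})$. If \eqref{eq:small} holds and $\delta\le1/C$, every protocol satisfies
\[
\bar L\ge(1-C\delta)\sum_j\frac{1-p_j}{p_j}\,I_j-C\Gamma .
\]
\end{proposition}

\begin{proof}
Split each round so that users speak one at a time, which does not change $T$. For $j\notin J$, the chain rule then gives
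\[
I(\theta_j;T\mid\theta_J)=\tot\int\phi(\Pi_{J\cup\{j\}}f,\Pi_Jf)\,d(\mu\otimes Q).
\]
The functions $h$ and $\tilde h$ are supported on disjoint sets of messages, and the projections act on each message separately. So \eqref{eq:phi} and Lemma~\ref{lem:quad}(c) imply
\begin{equation}\label{eq:convert}
\tfrac12\tot\|(\Pi_{J\cup\{j\}}-\Pi_J)h\|^2=(1+O(\delta))\,I(\theta_j;T\mid\theta_J)+O(\delta\bar L).
\end{equation}
For $J\subseteq[j-1]$ we also have
\begin{equation}\label{eq:cond}
I(\theta_j;T\mid\theta_J)\le I(\theta_j;T,\theta_{<j})\le I_j+\Gamma .
\end{equation}

Take $c_j=1/p_j$ and $g=\sum_jc_jG_jh$. Note that $h=\sum_jG_jh$, because $\Pi_\emptyset h=0$. Since $\Pi_{A_s}h_s=h_s$,
\[
\|h_s\|^2\ge2\langle h_s,g\rangle-\|\Pi_{A_s}g\|^2 .
\]
Average over $s$ and use $\sum_s\pi_s\|h_s\|^2=\Delta^2+\|h\|^2+2\langle\bar h-h,h\rangle$. The result is
\[
\Delta^2\ge2\langle h,g\rangle-\|h\|^2-\sum_s\pi_s\|\Pi_{A_s}g\|^2+2\langle\bar h-h,g-h\rangle .
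\]
By Lemma~\ref{lem:quad}(b), the last term is at least $-C\delta(\Delta^2+\|g-h\|^2)$. Lemma~\ref{lem:promo} now gives
\begin{equation}\label{eq:step}
(1+C\delta)\Delta^2\ge\sum_j\Big\{\big(2c_j-1-C\delta(c_j-1)^2\big)\|G_jh\|^2-c_j^2\sum_{s:\,j\in A_s}\pi_s\int_0^1\|G_j^{A_s,\tau}h\|^2d\tau\Big\}.
\end{equation}
If $c_j=1$, then $[j]\subseteq A_s$ for every $s$. In that case $G_j^{A_s,\tau}=G_j$ and the $j$th term vanishes.

Apply $\frac12\tot$ to \eqref{eq:step}. Use Lemma~\ref{lem:quad}(a) on the left, and \eqref{eq:convert} and \eqref{eq:cond} on the right. As $c_j^2\sum_{s:j\in A_s}\pi_s=c_j$, we obtain
\[
(1+C\delta)\bar L\ge\sum_{j:\,c_j>1}(c_j-1-C\delta)I_j-C\Gamma .
\]
Finally, $c_j>1$ implies $c_j-1\ge\pi_0$, so the errors can be absorbed into the factor $1-C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\delta$ so small that Proposition~\ref{prop:exchange} applies and $(1-C\delta)\kappa\ge\kappa-\gamma/2$. Cover $\Theta$ by finitely many cubes of side $w$, with $w$ so small that \eqref{eq:small} holds on the part of $\Theta$ in each cube.

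Let $E$ be the set in the theorem, and assume it has positive volume. It fills a fraction $\nu\ge c\,\vol(E)$ of some cube. Take the uniform prior on this part of $E$. The numbers $\log w-H(\theta_j\mid\theta_{<j})$ are nonnegative and sum to $\log(1/\nu)$. Hence
\[
H(\theta_j\mid\theta_{<j})\ge\log(w\nu),\qquad\Gamma\le\log(1/\nu).
\]
On $E$ the error is at most $\varepsilon^2$, so $H(\theta_j\mid T,\theta_{<j})\le\frac12\log(2\pi e\varepsilon^2)$. Thus $I_j\ge\log(1/\varepsilon)-\log(1/\nu)-C$. Proposition~\ref{prop:exchange} yields
\[
(\kappa-\gamma)\log\frac1\varepsilon\ \ge\ \bar L\ \ge\ \Big(\kappa-\frac\gamma2\Big)\log\frac1\varepsilon-C\log\frac1\nu-C.
\]
Therefore $\nu\le C\varepsilon^c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We choose $\beta\le\pi_0/2$ first, then $a$, then $K$, and finally take $n$ large. In this proof, $O(\beta)$ and $O(\beta^2)$ hide absolute constants, while $C$ may depend on $\beta,a,K$. All bounds are uniform in $\theta$ and in laws $\pi$ with $\min_s\pi_s\ge\pi_0$.

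\emph{One bit.} For large $n$, all iterates lie in a fixed compact neighbourhood of $\Theta$ on which every $F_s$ is nonsingular. The queries are therefore uniformly bounded. Choose $a$ so that $a|v|\le\min\{\sqrt\beta,\tanh(\alpha/2)\}$ for all of them. The probabilities of a given answer under two records then differ by a factor of at most $e^\alpha$, which is local differential privacy.

Let $\bar v_s=\sum_xP^s_\theta(x)v(s,x)$. The negative entropy of a $\pm1$ variable with mean $y$ has second derivative $1/(1-y^2)$. So, conditionally on the past, a fresh user leaks
\begin{equation}\label{eq:bit}
I(S;Z)\le\frac{a^2\,\Var(\bar v_S)}{2(1-\beta)} .
\end{equation}
By \eqref{eq:chain}, $L(\theta)$ is the expected sum of these leakages. Also $\Ask(v,N)=\E\bar v_S+\xi$, where $\xi$ is conditionally centred and, by Hoeffding's inequality,
\begin{equation}\label{eq:noise}
\E\xi^2\le\frac1{a^2N},\qquad \|\xi\|_{L^l}\le\frac{C_0}a\sqrt{\frac lN}\quad(l\ge2).
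\end{equation}
Here and below $C_0$ denotes an absolute constant.

\emph{Stages 0 and 1.} Stage 0 leaks $O(\log\log n)$. The event $\mathcal A$ that $|p_j/\hat p_j-1|\le\beta$ for all $j$ has probability $1-o(1)$.

In Stage 1, the error $d_k=\hat P_{s,x}-P^s_\theta(x)$ after batch $k$ obeys $|d_k|\le(1-\pi_0)|d_{k-1}|+|\xi|$. Since $(1-\pi_0)\sqrt{1+\beta}<1$, Minkowski's inequality gives $\|d_k\|_{L^l}\le C\sqrt{l/M_k}$. By \eqref{eq:bit}, each batch leaks at most $CN_k\E d_{k-1}^2\le C$. So Stage 1 leaks $O(\log\log n)$.

Markov's inequality with $l=\lceil2\log n\rceil$ shows that all final errors are at most $C\log^{-3/2}n$, except with probability $Cn^{-2}$. By Assumption~\ref{as:id}, $\theta\mapsto(P^s_\theta)_s$ is an injective immersion on the compact set $\Theta$, so its inverse is Lipschitz. Hence $\theta\in\prod_jB_j$ except with probability $Cn^{-2}$. The exceptional event adds $O(n^{-2})$ to the error and $O(n^{-1})$ to the leakage. From now on, condition on an outcome of Stages 0 and 1 with $\theta\in\prod_jB_j$.

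\emph{Stage 2, for any $\hat p$.} Let $e^k=\vartheta-\theta$ after batch $k$, and write $e=e^{k-1}$. Taylor expansion of $P^s_\theta$ at $\vartheta$ shows that the query $\psi_{\vartheta,j}$ has
\begin{equation}\label{eq:mean}
\bar v_s=-\mathbf 1\{j\in A_s\}\,e_j+O(\|e\|^2).
\end{equation}
Thus $y_j=-p_je_j+\zeta$, where $\zeta=b+\xi$ and $|b|\le C\|e\|/\log n$. Put $w_k=K/\sqrt{M_k}$. Clipping does not increase the error, and $\beta/\hat p_j\le1/2$. In both branches of the update, therefore,
\[
|e^k_j|\le|e_j+y_j/2|+w_k/2\le(1-\pi_0/2)|e_j|+|\zeta|/2+w_k/2 .
\]
Since $(1-\pi_0/2)\sqrt{1+\beta}<1$, for large $n$ it follows that
\begin{equation}\label{eq:crude}
\E\|e^k\|^2\le C/M_k\quad\text{for all }k.
\end{equation}
The last batch has $M_k\ge cn$, which proves the bound on $\MSE$. There are at most $\log n/\log(1+\beta)$ batches, and the earlier stages take $O(\log\log n)$ rounds. By \eqref{eq:bit}, \eqref{eq:mean} and \eqref{eq:crude}, each batch leaks at most $C$. So the complement of $\mathcal A$ contributes $o(\log n)$ to $L(\theta)$.

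\emph{Stage 2, on $\mathcal A$.} Fix $j$ and let $\lambda=\beta/\hat p_j$. We claim that
\begin{equation}\label{eq:threshold}
|e^k_j|\le|e_j+\lambda y_j|+|\zeta|\,\mathbf 1\{|\zeta|>w_k/2\}.
\end{equation}
This is clear if $|y_j|\le w_k$, so suppose $|y_j|>w_k$. If $|\zeta|\le|y_j|/2$, then $e_j$ and $y_j$ have opposite signs and $|e_j|\ge|y_j|/2$. The step $1/2$ is then at least as good as the step $\lambda$. If $|\zeta|>|y_j|/2$, the two updates differ by at most $|y_j|/2<|\zeta|$, and $|\zeta|>w_k/2$. This proves the claim.

The last term of \eqref{eq:threshold} is at most $2|b|+8\xi^2/w_k$. Put $x_k=\sqrt{M_k}\,\|e^k_j\|_{L^2}$. By \eqref{eq:noise} and \eqref{eq:crude},
\[
x_k\le\sqrt{\omega x_{k-1}^2+\lambda^2/a^2}+\frac{C_0}{a^2K}+\frac C{\log n},\qquad \omega=(1+\beta)(1-\lambda p_j)^2=1-\beta+O(\beta^2).
\]
For small $\beta$, the square root is an increasing contraction of $x_{k-1}$ with constant $\sqrt\omega<1$. Its fixed point satisfies
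\[
x_*^2=\frac{\lambda^2}{a^2(1-\omega)}=(1+O(\beta))\frac{\beta}{a^2p_j^2}.
\]
Also $x_0\le1/\log n$. Taking $K$ large and then $n$ large gives $x_k\le(1+\beta)x_*$ for all $k$.

By \eqref{eq:mean}, $\Var(\bar v_S)\le p_j(1-p_j)e_j^2+C\|e\|^2/\log n$. So by \eqref{eq:bit}, the users assigned to coordinate $j$ in batch $k$ leak at most
\[
\frac{N_k}{M_{k-1}}\Big[(1+O(\beta))\,\beta\,\frac{1-p_j}{2p_j}+\frac C{\log n}\Big].
\]
Moreover $\sum_kN_k/M_{k-1}\le(1+O(\beta))\beta^{-1}\log n+C$. Summing over $j$ and adding the earlier contributions gives
\[
L(\theta)\le(1+O(\beta))\frac\kappa2\log n+o(\log n).
\]
Since $\kappa\le D/\pi_0$, a small enough $\beta$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}

\emph{Upper bound.} Run $R$ batches of Stage 1 with $a=1/2$ and sizes $N_t=\lceil C_1\varepsilon^{-2t/R}\rceil$, dividing the output of $\Ask$ by $\pi_s$. After round $t$, each $\hat P_{s,x}$ has mean squared error at most $C/N_t$. By \eqref{eq:bit} with $\beta=1/4$, the first round leaks at most $CN_1$, and round $t>1$ leaks at most $CN_t/N_{t-1}$. The total is $O(R\varepsilon^{-2/R})$. For large $C_1$, the minimum-distance estimate has $\MSE\le\varepsilon^2$.

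\emph{Lower bound.} Choose $j$ with $p_j<1$ and $s_0$ with $j\notin A_{s_0}$. We take the uniform prior on a short segment $B\subset\Theta$ in direction $j$, and regard $\theta$ as a real variable on $B$.

Let $\mathcal V$ be the span of the products $P^s_\theta(x)P^{s'}_\theta(x')$ as functions on $B$, and let $k=\dim\mathcal V$. This space contains the constants and each $P^s_\theta(x)$. We may choose $B$ so that \eqref{eq:small} holds with $\delta=1/2$, and every nonzero $v\in\mathcal V$ satisfies
\begin{equation}\label{eq:markov}
v\text{ has fewer than $k$ zeros in }B,\qquad \sup_J|v'|\le\frac C{|J|}\sup_J|v|\quad\text{for all intervals }J\subseteq B.
\end{equation}

To see this, note that by analyticity the Wronskian of a basis is nonzero on some compact subsegment. There all $v\in\mathcal V$ solve one linear differential equation, so $|v^{(k)}|\le C\sum_{i<k}|v^{(i)}|$. If $v$ has $k$ zeros, Rolle's theorem gives $\sup|v^{(i)}|\le|B|\sup|v^{(i+1)}|$ for all $i<k$. This forces $v=0$ when $B$ is short. For the second property, Taylor's formula and the equivalence of norms on polynomials give
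\[
\sum_{i\le k}|J|^i\sup_J|v^{(i)}|\le C\sup_J|v|+C|J|^k\sup_J|v^{(k)}|.
\]
When $B$ is short, the differential inequality lets us absorb the last term into the left side.

We use the notation of Lemma~\ref{lem:quad}, now without splitting rounds. Let $W_t=\sum_u\|f_{u,t}-1\|^2$. The function $h_{s_0}$ does not depend on $\theta\in B$, and $\Pi_\emptyset h=0$. Hence $\|h\|^2\le\|h-h_{s_0}\|^2\le\Delta^2/\pi_0$. Parts (a) and (c) of the lemma give
\begin{equation}\label{eq:W}
\sum_t\E W_t\le C\bar L .
\end{equation}

\begin{lemma}[Information in one round]\label{lem:round}
Conditionally on any value of $T_{t-1}$, the messages of round $t$ carry at most $\frac12\log(1+W_t)+C$ nats about $\theta$.
\end{lemma}

\begin{proof}
Consider the curve $\mathbf f(\theta)=(f_{u,t}(\theta,\cdot))_u$ in the direct sum of the users' spaces $L^2(Q)$. The messages are independent given $\theta$. So by \eqref{eq:phi}, the divergence between their joint laws at $\theta$ and $\theta'$ is at most $C\|\mathbf f(\theta)-\mathbf f(\theta')\|^2$.

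Choose $\theta_1\in B$ with $\|\mathbf f(\theta_1)-\mathbf 1\|^2\le W_t$, and put $r(\theta)=\|\mathbf f(\theta)-\mathbf f(\theta_1)\|$. Then $\int r^2d\mu\le2W_t$. We claim that, for $y\ge1$, the set $\{r\le y\}$ is covered by at most $Cy$ pieces on each of which $\mathbf f$ has diameter at most $C$.

Clear denominators by setting
\[
\mathbf g_{\theta'}(\theta)=\Big(\frac{\ell_{u,t-1}(\theta)}{\ell_{u,t-1}(\theta_1)}\big(f_{u,t}(\theta,\cdot)-f_{u,t}(\theta',\cdot)\big)\Big)_u .
\]
Its norm is within a factor of $2$ of $\|\mathbf f(\theta)-\mathbf f(\theta')\|$. Its entries are linear combinations of the $P^s_\theta(x)$. Thus both its entries and its squared norm lie in $\mathcal V$.

The set $\{r\le y\}$ is contained in $\{\|\mathbf g_{\theta_1}\|^2\le4y^2\}$. By \eqref{eq:markov}, the latter is a union of at most $k$ intervals, possibly single points. Let $J$ be one of positive length and let $\theta'\in J$. Then $r\le4y$ on $J$, so $\|\mathbf g_{\theta'}\|\le16y$ on $J$. Apply \eqref{eq:markov} to each linear functional of $\mathbf g_{\theta'}$, and use $\mathbf g_{\theta'}(\theta')=0$. This gives
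\[
\|\mathbf f(\theta)-\mathbf f(\theta')\|\le Cy\,|\theta-\theta'|/|J|\qquad(\theta,\theta'\in J).
\]
Cutting each $J$ into $\lceil y\rceil$ equal parts proves the claim.

Let $i(\theta)$ be the least $i\ge0$ with $r(\theta)\le2^i\sqrt{1+W_t}$. Label $\theta$ by $i(\theta)$ and by a piece containing it in the corresponding cover. Since $\Pr(i(\theta)>l)\le2\cdot4^{-l}$, the mean and the entropy of $i(\theta)$ are bounded. The label therefore has entropy at most $\frac12\log(1+W_t)+C$. Given the label, all pairwise divergences are bounded, so the messages carry at most $C$ further nats.
\end{proof}

An error of at most $\varepsilon^2$ forces $I(\theta;T)\ge\log(1/\varepsilon)-C$. By Lemma~\ref{lem:round}, Jensen's inequality and \eqref{eq:W},
\[
\log\frac1\varepsilon\le\frac R2\log\Big(1+\frac{C\bar L}R\Big)+CR.
\]
Hence $R+C\sup_\theta L(\theta)\ge cR\varepsilon^{-2/R}$. For small $\varepsilon$, Theorem~\ref{thm:lower} gives $\sup_\theta L(\theta)\ge\frac\kappa2\log(1/\varepsilon)\ge\kappa R/2$. This absorbs the term $R$ and completes the proof. \qed

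\section{Worked examples}\label{sec:ex}

We report no experiments, and instead evaluate $\kappa$ in three models. There are $m$ items, and here $p_i>0$ is the probability that item $i$ is rated.

\emph{Item vectors in matrix factorization.} Each user holds a vector $U\in\mathbb R^{1\times d}$ as part of her local data. Its law is known, may depend on her rated set, and has finite support spanning $\mathbb R^d$. Given $U$, her ratings are independent, and $r_i-1$ is binomial with four trials and log-odds $UV_i^\top$. The parameter is $(V_i)_{i\le m}$. The log-odds determine $V_i$, and each $F_s$ is block diagonal with positive definite blocks. Both assumptions hold, and
\begin{equation}\label{eq:mf}
\kappa=d\sum_{i=1}^m\frac{1-p_i}{p_i}.
\end{equation}
If users rate $k$ items on average, convexity gives $\kappa\ge dm(m/k-1)$, with equality only when all items are equally popular. Heterogeneous popularity therefore strictly raises the leakage constant.

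\emph{Hidden user types.} Let $U$ be an unobserved standard basis vector of $\mathbb R^d$, independent of the rated set and with unknown type frequencies. Ratings are conditionally independent bits with means $UV_i^\top$. A mixture of $d$ Bernoulli product laws on at least $2\lceil\log_2d\rceil+1$ variables is generically identifiable up to relabelling \cite{allman}. Suppose every rated set is this large. A polynomial map with generically finite fibres has generically injective derivative. So both assumptions hold on a small ball around a generic parameter. The type frequencies have popularity one and contribute nothing, which gives \eqref{eq:mf} again.

\emph{Unrestricted ratings.} Let the full vector $r\in\{1,\dots,5\}^m$ have an arbitrary positive law, independent of $S$. Take as coordinates the probabilities $\Pr(r_J=y)$, where $y\in\{2,\dots,5\}^J$ and $J$ is a nonempty subset of some rated set. Then $P^s_\theta$ is an injective affine function of the coordinates with $J\subseteq s$. For any convex body $\Theta$ of such parameters,
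\[
\kappa=\sum_J4^{|J|}\Big(\frac1{\Pr(J\subseteq S)}-1\Big).
\]

\section{Conclusion and future works}

In regular rating models, learning to accuracy $\varepsilon$ costs $(\kappa+o(1))\log(1/\varepsilon)$ nats about the rated sets. Calibrated one-bit pseudo items come arbitrarily close to this constant, and no interactive protocol in our model improves it. When $\kappa>0$, logarithmically many rounds are necessary and sufficient for logarithmic leakage.

The results have limits. The catalogue is fixed, and lower-order terms can be large when some rated sets are rare. We have not optimized the constant in the $O(1/n)$ error. Leakage is an average under the model, and early users bear more of it; the worst-case guarantee for an individual is the local privacy in Theorem~\ref{thm:upper}. Secure aggregation and private channels between clients are not covered by the lower bounds. Finally, Assumption~\ref{as:id} excludes models in which a rated set identifies its item vectors only up to a continuous symmetry, such as rotation of hidden Gaussian user factors. The sharp constant for those models remains open.

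\end{document}
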